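\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs,enumerate}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Rc}{\mathcal R}
\newcommand{\abs}[1]{\vert #1\vert}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\set}[1]{\mathbf 1_{#1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Superhedging Estimates of Option Prices]{Consistency and Minimax
Properties of Superhedging Estimates of Option Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Ask prices, Convex frontier, Minimax risk, Selection bias,
Superhedging.}

\begin{abstract}
Cassese estimates the CALL function by superhedging and gives sufficient
conditions for mean square consistency. We obtain a necessary and sufficient
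condition. It covers arbitrarily dependent errors and every continuous, convex,
decreasing CALL function, provided the price of the underlying is uniformly
square integrable. It fails for non degenerate i.i.d.\ centred errors, for which
we correct the estimator when strikes are equally spaced. We then consider
$1$-Lipschitz CALL functions, an exactly priced underlying, and non negative
errors known only to be dominated by i.i.d.\ variables with a given law $H$. If
$H$ is new better than used, superhedging is minimax up to a factor $2$ in root
mean square, on every finite set of strikes. If strikes are equally spaced and
$H(u)\sim\lambda u^\alpha$ at $0$ with $\alpha\ge1$, we find the exact local
asymptotic minimax risk for the price of each smooth claim whose curvature lies
within the range of strikes. It is attained by removing one half of the largest
selection bias.
\end{abstract}

\maketitle

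\section{Introduction}

Quoted option prices rarely lie on a convex, decreasing curve, although such a
curve is needed to extract a risk neutral measure in the manner of Breeden and
Litzenberger \cite{BL}. A\"it-Sahalia and Duarte \cite{AD} restore the shape by
least squares. Cassese \cite{C} proposes instead to compute the cost of
superhedging a slightly smoothed CALL with long positions in the traded options.
His estimate is the price of an actual portfolio. That portfolio, however,
contains only options which are cheap relative to the others, so that the
observations in use are selected according to their own errors.

The main statistical result of that paper, \cite[Theorem 3]{C}, gives conditions
under which the mean squared error vanishes, uniformly on compact sets, as
strikes become dense. The CALL function must have a bounded third derivative,
the errors at the selected strikes must be orthogonal with homogeneous
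conditional moments, and the mesh of the selected strikes must vanish in sixth
mean. Most of these conditions bear on the outcome of selection. They do not
tell which errors lead to consistency, how large the risk is, or how much a
correction for selection could achieve. We take up these three questions.

Theorem \ref{th consistency} answers the first. If the price of the underlying
is uniformly square integrable, the estimator is consistent exactly when the
smallest error near the origin, and near each point in the support of the risk
neutral measure, tends to zero. Neither differentiability nor independence is
needed. The condition fails for non degenerate i.i.d.\ centred errors, the model
from which \cite{C} starts. For that model and equally spaced strikes, Theorem
\ref{th centred} shows that adding the average residual restores consistency.

Our principal results concern non negative errors, as is natural for ask prices.
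Since mark-ups vary across strikes in ways that are hard to model, we assume
only that they are dominated by i.i.d.\ variables with some law $H$, that the
underlying is priced exactly and that the CALL function is $1$-Lipschitz. If $H$
is new better than used, e.g.\ uniform or exponential, then the maximal root mean
squared error of superhedging is at most twice the minimax one. This holds for
every finite set of strikes and every monotone metric loss (Theorem
\ref{th finite}). If strikes are equally spaced and $H(u)\sim\lambda u^\alpha$
at $0$ with $\alpha\ge1$, we obtain the exact asymptotic minimax risk for the
price of a smooth claim with curvature inside the range of strikes (Theorem
\ref{th minimax}). One estimator attains it for all such claims and locally at
all CALL functions, smooth or not. The same result shows that the factor $2$
cannot be lowered.

The closest earlier work is in frontier estimation, where the superhedging price
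is known, up to a reflection, as the DEA estimator. Korostelev, Simar and
Tsybakov establish its rate optimality in \cite{KST2}. In \cite{KST1} they reach
the exact minimax Hausdorff risk for monotone boundaries, under uniform sampling,
by enlarging a hull. Gijbels, Mammen, Park and Simar \cite{GMPS} find the
pointwise limit law of DEA when the density jumps at the frontier. Our Theorem
\ref{th mse}, which supplies the constants used later, carries their result over
to fixed strikes and any $\alpha>0$; the Poisson process involved also underlies
the tessellations of \cite{GKT}. General exponents $\alpha$ are treated for
smooth boundaries by Hall and Van Keilegom \cite{HVK} and by Jirak, Meister and
Rei{\ss} \cite{JMR}. That extremes can help with centred errors too is an idea
found in M\"uller and Wefelmeyer \cite{MW} and in Drees, Neumeyer and Selk
\cite{DNS}. For options, Lim and Zhang \cite{LZ} have recently obtained minimax
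rates from basket quotes with centred noise and bounded systematic errors.

For integrals of a boundary, Rei{\ss} and Selk \cite{RS} and Baldin and Rei{\ss}
\cite{BR} show that the bias of a hull can be removed altogether when the noise
is homogeneous. The rate for the area of a planar convex set thus improves from
$n^{-2/3}$ to $n^{-5/6}$. They use the fact that the observations inside the
hull are conditionally independent given the hull, a Markov property studied in
general by Last and Molchanov \cite{LM}. We use the same property for the
opposite purpose. It exhibits the law of the quotes as a mixture of admissible
models in which \emph{the superhedging price is the true price}, and this
yields lower bounds. The matching upper bound rests on the concavity of the bias
as a function of the CALL function. To our knowledge, neither the finite sample
bound nor the exact constant has appeared before. Our class of errors is akin to
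the monotone adversaries of learning theory, see e.g.\ \cite{LPS}.

Section \ref{sec option} recalls the estimator. Section \ref{sec estimate} deals
with its consistency, its risk and its optimality in finite samples, and section
\ref{sec correct} with corrections for selection. The proofs are collected in
the Appendix.

\section{Option Pricing}\label{sec option}

Let $K=\{0=k_0<\dots<k_n\}$ be the set of strikes and
$M=\max_i(k_i-k_{i-1})$ its mesh. The CALL with strike $k\in K$ has ask price
$q(k)\ge0$, and the payoff of the underlying has support $\R_+=[0,\infty)$. The
superhedging price of a claim $f$ is
\[
\pi(f)=\inf\Big\{\sum_{k\in K}a_kq(k):\ a\ge0,\
\sum_{k\in K}a_k(x-k)^+\ge f(x)\text{ for all }x\ge0\Big\}.
\]
Write $q^0(t)=\pi\big((\cdot-t)^+\big)$. Monotonicity is always meant in the
weak sense. The following is a convenient form of \cite[Theorem 1]{C}.

\begin{lemma}\label{lemma price}
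The function $q^0$ is the greatest convex, decreasing function on $\R_+$ not
exceeding $q$ on $K$. It is piecewise affine and
\begin{equation}\label{q0}
q^0(t)=\min\Big\{\sum_ka_kq(k):\ a\ge0,\ \sum_ka_k=1,\ \sum_ka_kk\le t\Big\}.
\end{equation}
If $f(x)=\int(x-t)^+\mu(dt)$ with $\mu$ a finite positive measure on $\R_+$,
then $\pi(f)=\int q^0d\mu$.
\end{lemma}

Fix a symmetric probability density $\phi$ on $[-1,1]$ and a number
$\delta\ge0$, and let $h=\delta M$. The smoothed CALL
$g_t^h(x)=\int(x-t-hu)^+\phi(u)du$ has superhedging price
\begin{equation}\label{qdelta}
q^\delta(t)=\int q^0(t+hu)\phi(u)du\qquad t\ge h.
\end{equation}
The splines of \cite[Lemma 1]{C} are of this form, so that \eqref{qdelta}
includes the estimator of that paper. Since $q^0$ is convex and decreasing,
\begin{equation}\label{sandwich}
q^0(t)\le q^\delta(t)\le q^0(t-h).
\end{equation}

\section{Estimating the CALL function}\label{sec estimate}

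The statistical model is
\begin{equation}\label{model}
q(k)=F(k)+\varepsilon_k\qquad k\in K,
\end{equation}
where $F:\R_+\to\R_+$ is continuous, convex and decreasing. The risk neutral
measure $\nu$ is the second derivative of $F$ on $(0,\infty)$ in the sense of
distributions. We call $F$ twice differentiable at $t$ if its right derivative
is differentiable there, and denote the second derivative by $p(t)$. This is so
for almost all $t$, and $p$ is the density of the absolutely continuous part of
$\nu$. Limits refer to a sequence of markets with $M\to0$.

\subsection{Consistency}

In the first result the joint law of the errors is arbitrary and may change
along the sequence. We set $\min\varnothing=\infty$.

\begin{theorem}\label{th consistency}
Assume that $q(0)^2$ is uniformly integrable. The following are equivalent:
\begin{enumerate}[(i)]
\item $\sup_{t\in I}E\big((q^\delta(t)-F(t))^2\big)\to0$ for every compact
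interval $I\subset(0,\infty)$;
\item $E\big(\sup_{t\in I}(q^\delta(t)-F(t))^2\big)\to0$ for every such $I$;
\item $\min_{k\in K\cap J}\varepsilon_k\to0$ in probability for every bounded
interval $J$, open in $\R_+$, which meets $\{0\}\cup\supp\nu$.
\end{enumerate}
\end{theorem}

Property (\textit i) is the conclusion of \cite[Theorem 3]{C}, and the
integrability assumption holds whenever $\varepsilon_0$ has a fixed law with
finite variance. Condition (\textit{iii}) refers to the errors alone. If they
have a fixed, non degenerate law with mean zero, then
$P(\varepsilon_k<-\eta)$ is a positive constant for some $\eta>0$, and
(\textit{iii}) fails for $J=[0,1)$. No assumption on selection can therefore
deliver consistency in that case.

\subsection{Properties of the Estimator}

Let $\Fc$ be the class of convex, decreasing, $1$-Lipschitz functions
$F:\R_+\to\R_+$. For these, $\nu$ has mass at most $1$. A \emph{model} $m$
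consists of a CALL function $F_m$ and a joint law for the errors. Given a
distribution function $H$ on $\R_+$, let $\Mc$ be the class of models with
$F_m\in\Fc$ whose errors can be realized so that
\begin{equation}\label{class}
\varepsilon_0=0,\qquad 0\le\varepsilon_k\le\xi_k\quad\text{for }k>0,
\qquad(\xi_k)\text{ i.i.d.\ with law }H.
\end{equation}
This includes all independent, non negative errors with $\varepsilon_0=0$ and
$P(\varepsilon_k\le u)\ge H(u)$, as well as many dependent ones. A model is
\emph{basic} if $\varepsilon_k=\xi_k$ for all $k>0$. In every model of $\Mc$ we
have $q^0\ge F$ and $q^0(0)=F(0)$, hence $q^0\in\Fc$. Moreover $q^\delta-F$ is
non negative and increases with the errors. For given $F$, the basic model is
thus the worst one for superhedging.

\begin{assumption}\label{ass grid}
$K=\{0,1/n,\dots,1\}$ and $\lim_{u\downarrow0}H(u)/u^\alpha=\lambda$ for some
$\alpha,\lambda>0$.
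\end{assumption}

Under this assumption we write
\[
\gamma=\frac1{2\alpha+1},\qquad s=(\lambda n)^{-\gamma},\qquad
\omega=\int_{-1}^1(1-u^2)^\alpha du,\qquad Y=U\,(V/\omega)^{2\gamma},
\]
where $U$ and $V$ are independent, $U$ has the $\mathrm{Beta}(\alpha+1,1/2)$ law
and $V$ has density $v\exp(-v)$ on $\R_+$. The first two moments of $Y$ are
\[
c_1=\frac{2\alpha+2}{2\alpha+3}\,\frac{\Gamma(2+2\gamma)}{\omega^{2\gamma}},
\qquad
c_2=\frac{(2\alpha+2)(2\alpha+4)}{(2\alpha+3)(2\alpha+5)}\,
\frac{\Gamma(2+4\gamma)}{\omega^{4\gamma}}.
\]

\begin{theorem}\label{th mse}
Let Assumption \ref{ass grid} hold and consider a basic model. If $F$ is twice
differentiable at $t\in(0,1)$, then
\[
s^{-2}\big(q^\delta(t)-F(t)\big)\longrightarrow\big(p(t)/2\big)^\gamma\,Y
\]
in distribution, with convergence of the first two moments. If $F$ is
$\mathscr C^2$ in a neighbourhood of a compact interval $I\subset(0,1)$, then
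\[
s^{-4}\sup_{t\in I}E\big((q^\delta(t)-F(t))^2\big)\longrightarrow
c_2\max_{t\in I}\big(p(t)/2\big)^{2\gamma}.
\]
\end{theorem}

The selection bias at $t$ is thus $c_1(p(t)/2)^\gamma s^2$ to first order,
whatever $\delta$ and $\phi$. For uniform or exponential errors $\alpha=1$,
$s^2=(\lambda n)^{-2/3}$, $c_1\approx0.994$ and $c_2\approx1.298$.

\subsection{Optimality in Finite Samples}

Here $K$ is arbitrary. The law $H$ is \emph{new better than used} if
$\bar H=1-H$ satisfies
\begin{equation}\label{nbu}
\bar H(u+v)\le\bar H(u)\bar H(v)\qquad u,v\ge0.
\end{equation}
Examples are the uniform law on $[0,a]$, the exponential and the half normal.

For an open set $A\subset(0,\infty)$, let $G_A$ be the maximum of $F$ and of
those affine functions which coincide with $q^0$ on some open subinterval of
$A$. Then
\begin{equation}\label{GA}
F\le G_A\le q^0,\qquad G_A=q^0\text{ on }A,\qquad G_A\in\Fc.
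\end{equation}
Let $Z_A=\{k\in K:q(k)=G_A(k)\}$.

\begin{lemma}\label{lemma mixture}
Let $H$ satisfy \eqref{nbu} and consider a basic model. Almost surely, the
conditional law of the quotes given $(G_A,Z_A)$ is their law in a model of $\Mc$
with CALL function $G_A$ and independent errors. In that model $q^0=G_A$ on $A$
with probability one.
\end{lemma}

With $A=(0,\infty)$, the lemma says that the same data can be generated by first
drawing the true CALL function at random and then adding errors from which
superhedging recovers it exactly. An estimator with small risk throughout $\Mc$
must then be close both to $F$ and to $q^0$.

Let $d$ be a pseudometric on functions and $R_m(T)^2=E_m\big(d(T,F_m)^2\big)$,
where $T$ is any estimator with measurable loss. Call $d$ \emph{monotone} if
$F\le G\le G'$ implies $d(G,F)\le d(G',F)$. This covers the error at a given
strike, the uniform and $L^r$ distances on an interval, and the error in the
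price of a convex claim as in Lemma \ref{lemma price}.

\begin{theorem}\label{th finite}
Let $K$ be any finite set of strikes and let $H$ satisfy \eqref{nbu}.
\begin{enumerate}[(i)]
\item For each basic model $m$ there is a probability $\Pi$, carried by models
of $\Mc$ in which errors are independent and $q^0$ has zero risk, such that for
all $d$ and $T$
\[
R_m(q^0)-R_m(T)\le\Big(\int R_{m'}(T)^2\,\Pi(dm')\Big)^{1/2}.
\]
\item If $d$ is monotone, then
$\sup_{m\in\Mc}R_m(q^0)\le2\inf_T\sup_{m\in\Mc}R_m(T)$.
\item Let $d$ be the uniform distance on a compact interval, possibly a single
point, and $Q(x)=\sup_{m\in\Mc}P_m\big(d(q^0,F_m)>x\big)$. Then for all $x>0$
\[
\tfrac12Q(2x)\le\inf_T\sup_{m\in\Mc}P_m\big(d(T,F_m)>x\big)\le Q(2x).
\]
\end{enumerate}
\end{theorem}

By (\textit i), whatever an estimator gains over superhedging in a basic model,
it loses at least as much in some other model. Applying (\textit{ii}) at each
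$t\in I$ gives, for the criterion of \cite{C},
\begin{equation}\label{four}
\sup_{m\in\Mc}\sup_{t\in I}E_m\big((q^0(t)-F_m(t))^2\big)
\le4\inf_T\sup_{m\in\Mc}\sup_{t\in I}E_m\big((T(t)-F_m(t))^2\big).
\end{equation}
The competitors $T$ may depend on $H$, while $q^0$ does not. By
\eqref{sandwich}, using $q^\delta$ adds at most $\delta M$ to the root mean
squared error.

\section{Correcting for Selection}\label{sec correct}

\subsection{Non Negative Errors}

Consider a claim $f(x)=\int(x-t)^+w(t)dt$, where $w$ is continuous, with compact
support in $(0,1)$, and may change sign. Examples are the spline payoffs of
\cite{C} with fixed $h<t\wedge(1-t)$, and spreads formed with them. The model
price of $f$ is $V_w(F)=\int wF$. Define also
\begin{equation}\label{Aw}
B_w(p)=c_1\int\abs{w(t)}\big(p(t)/2\big)^\gamma dt.
\end{equation}
For $\alpha=1$ this is a multiple of the weighted affine length of the graph of
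$F$, a quantity known to govern the area missed by random polygons, see
Sch\"utt \cite{S}.

Write $\Delta_bG(t)=G(t+b)-2G(t)+G(t-b)$. We estimate $p$ by a butterfly spread
and subtract \emph{one half} of the bias found in Theorem \ref{th mse}:
\begin{equation}\label{qhat}
b=s^{1/3},\qquad\hat p(t)=\frac{\Delta_bq^0(t)}{b^2},\qquad
\hat q(t)=q^0(t)-\frac{c_1s^2}2\Big(\frac{\hat p(t)}2\Big)^\gamma
\qquad t\ge b.
\end{equation}
Let $\Mc(F,\eta)$ consist of the models $m\in\Mc$ with $\abs{F_m-F}\le\eta$ on
$[0,1]$. For $\mathcal N\subset\Mc$ and a real valued estimator $T$ put
\[
\Rc(T;\mathcal N)=s^{-4}\sup_{m\in\mathcal N}E_m\big((T-V_w(F_m))^2\big).
\]

\begin{theorem}\label{th minimax}
Let Assumption \ref{ass grid} hold with $\alpha\ge1$, and let $w$ be continuous
with compact support in $(0,1)$. For every $F\in\Fc$,
\begin{equation}\label{local}
\begin{split}
&\lim_{\eta\downarrow0}\liminf_n\inf_T\Rc\big(T;\Mc(F,\eta)\big)\\
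&\qquad=\lim_{\eta\downarrow0}\limsup_n\Rc\big(V_w(\hat q);\Mc(F,\eta)\big)
=\tfrac14B_w(p)^2.
\end{split}
\end{equation}
Moreover,
\begin{equation}\label{global}
\lim_n\inf_T\Rc(T;\Mc)=\lim_n\Rc\big(V_w(\hat q);\Mc\big)
=\tfrac14\big(2^{-\gamma}c_1\norm w_{L^{1+1/(2\alpha)}}\big)^2.
\end{equation}
Both statements remain true if only models with independent errors are admitted.
If $w\ge0$, replacing $\hat q$ by $q^0$ multiplies its two limiting risks by $4$.
\end{theorem}

Thus one half of the selection bias can be removed, and no more. The last claim,
with $H$ uniform, shows that the constant $2$ in Theorem
\ref{th finite}(\textit{ii}) is the best possible. Condition \eqref{nbu} is not
required here, and $\nu$ may have atoms or a singular part, which do not enter
the constant. The estimator $\hat q$ depends on neither $w$ nor $F$, but it uses
$\alpha$ and $\lambda$ and need not be convex. We do not obtain the exact minimax
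constant for $\alpha<1$, nor for a single plain CALL, for which we have only
\eqref{four}.

\subsection{Centred Errors}

We return to i.i.d.\ errors with mean zero. As quotes are non negative, their
support has a finite lower endpoint $-a$. The selection bias is now
asymptotically the same at all interior strikes, and the average excess of the
quotes over their superhedging prices estimates it. Put
\[
\tilde q(t)=q^\delta(t)+\frac1{n+1}\sum_{k\in K}\big(q(k)-q^0(k)\big).
\]

\begin{theorem}\label{th centred}
Let $K=\{0,1/n,\dots,1\}$, $F\in\Fc$, and let the errors be i.i.d.\ with a fixed
law of mean zero and variance $\varsigma^2<\infty$. Let $I\subset(0,1)$ be a
compact interval. Then
\[
\sup_{t\in I}E\big((q^\delta(t)-F(t)+a)^2\big)\to0
\quad\text{and}\quad
\sup_{t\in I}E\big((\tilde q(t)-F(t))^2\big)\to0.
\]
If, in addition, $F$ has a Lipschitz derivative near $I$ and
$P(\varepsilon_k\le-a+u)\ge cu^\alpha$ for small $u>0$, with $c>0$ and
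$\alpha<3/2$, then
\[
\sup_{t\in I}\big\vert nE\big((\tilde q(t)-F(t))^2\big)-\varsigma^2\big\vert\to0.
\]
\end{theorem}

In the latter case, which includes uniform errors, $\tilde q$ is asymptotically
as accurate as the sample mean one would use if $F$ were known up to an additive
constant. By comparison, convex least squares converges at the rate $n^{-2/5}$
at points of positive curvature \cite{GJW}.

\appendix
\section*{Mathematical Appendix}

For random variables, $\norm\cdot_r$ is the norm of $L^r(P)$. The letters $c,C$
denote positive constants which do not depend on $n$.

\section*{Results from section \ref{sec option}}

\begin{proof}[\textbf{Proof of Lemma \ref{lemma price}}]
Let $\ell(t)$ be the minimum in \eqref{q0}. The function $\ell$ is convex,
decreasing, piecewise affine and at most $q$ on $K$. By Jensen's inequality it
dominates every convex, decreasing minorant of $q$. Again by Jensen's
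inequality, a minimizer $a(t)$ superhedges $(\cdot-t)^+$. Choosing $a(t)$
piecewise affine in $t$ and integrating gives $\pi(f)\le\int\ell\,d\mu$.

Conversely, $\ell(t)=\beta+\int(x-t)^+\nu^0(dx)$ with $\beta\ge0$ and $\nu^0$
positive and finitely supported. If $a$ superhedges $f$, letting $x\to\infty$
gives $\sum_ka_k\ge\mu(\R_+)$. Hence
\[
\sum_ka_kq(k)\ge\sum_ka_k\ell(k)\ge\beta\mu(\R_+)+\int f\,d\nu^0
=\int\ell\,d\mu.
\]
Taking for $\mu$ a point mass shows that $q^0=\ell$.
\end{proof}

\section*{Results from section \ref{sec estimate}}

\begin{proof}[\textbf{Proof of Theorem \ref{th consistency}}]
Let $S=\{0\}\cup\supp\nu$. If $G\ge0$ is convex and decreasing, $\eta\ge0$ and
$q\ge G-\eta$ on $K\cap[0,R)$, then
\begin{equation}\label{minorant}
q^0(t)\ge G(t)-\eta-G(0)t/R\qquad t\ge0.
\end{equation}
Indeed the right side is convex, decreasing, and non positive for $t\ge R$, so
it is a minorant of $q$.

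(\textit{iii})$\Rightarrow$(\textit{ii}). Any subsequence has a further one
along which the convergence in (\textit{iii}) is almost sure for all admissible
$J$ with rational endpoints. Fix such an outcome. Using $J=[0,R)$ and
\eqref{minorant} with $G=F$, and then letting $R\to\infty$, we get
$\liminf q^0(t)\ge F(t)$.

Each $x\in S$ is a limit of strikes whose errors tend to $0$, and whose quotes
therefore tend to $F(x)$. Now $F$ is affine on each bounded component of
$\R_+\setminus S$ and constant on the unbounded one, if any. So for $0\le t'<t$
there are $x',x''\in S$ and $\theta\in[0,1]$ with
\[
\theta x'+(1-\theta)x''\le t'
\quad\text{and}\quad
\theta F(x')+(1-\theta)F(x'')=F(t').
\]
Use the strikes approaching $x'$ and $x''$ in \eqref{q0} to get
$\limsup q^0(t)\le F(t')$. Thus $q^0\to F$ on $(0,\infty)$. By monotonicity and
continuity of $F$ the convergence is locally uniform, and by \eqref{sandwich} it
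extends to $q^\delta$. Hence $\sup_I\abs{q^\delta-F}\to0$ in probability. This
variable is at most $q(0)\vee F(0)$, which gives (\textit{ii}).

(\textit{ii})$\Rightarrow$(\textit i) is clear.

(\textit i)$\Rightarrow$(\textit{iii}). For $0<t<t'$ we eventually have
$q^\delta(t')\le q^0(t)\le q^\delta(t)$, so $q^0(t)\to F(t)$ in probability. If
$0=t_0<\dots<t_l=R$ and $k\in K\cap[t_{j-1},t_j]$, then
$\varepsilon_k\ge q^0(t_j)-F(t_{j-1})$. Taking a fine partition, we find
\begin{equation}\label{below}
P\big(\varepsilon_k\ge-\eta'\text{ for all }k\in K\cap[0,R]\big)\to1
\qquad\eta',R>0.
\end{equation}
Let now $J$ be as in (\textit{iii}) and $\eta>0$. There is a convex, decreasing
$G$ with $F\le G\le F+\eta$, $G=F$ outside $J$, and $G(t)>F(t)$ for some $t>0$.
If $0\in J$, take $G(x)=F(x)+\eta(1-x/r)^+$ with $r$ small. Otherwise replace
$F$ by its chord on a small interval around a point $t\in J\cap\supp\nu$. Choose
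$\eta'$ and $R$ so that $\eta'+G(0)t/R\le(G(t)-F(t))/2$. On the intersection of
$\{\min_{K\cap J}\varepsilon_k>\eta\}$ with the event in \eqref{below},
inequality \eqref{minorant} gives $q^0(t)\ge(F(t)+G(t))/2$. The probability of
this tends to $0$, which together with \eqref{below} proves (\textit{iii}).
\end{proof}

For models in $\Mc$ write $e=q^0-F$. This function is non negative,
$1$-Lipschitz and zero at the origin, so $e\le1$ on $[0,1]$. A chord of $F$ with
one endpoint in $[t-r,t]$ and the other in $[t,t+r]$ exceeds $F$ at $t$ by at
most $r\nu([t-r,t+r])$. Let $\zeta(t,r)$ be the larger of the two minima of
$\xi_k$ over the strikes in these two intervals. By \eqref{q0},
\begin{equation}\label{chord}
e(t)\le r\nu([t-r,t+r])+\zeta(t,r),
\end{equation}
and for $t\le1$ we may replace $\zeta$ by $1\wedge\zeta$. Under Assumption
\ref{ass grid} we have $M=\lambda s^{2\alpha+1}$ and $H(u)\ge cu^\alpha$ on
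$[0,1]$. If $r\ge M$ and $[t-r,t+r]\subset(0,1)$, then
$P(\zeta(t,r)>u)\le2\exp(-c\lfloor r/M\rfloor u^\alpha)$ for $u\le1$, whence
\begin{equation}\label{zeta}
\norm{1\wedge\zeta(t,r)}_4\le C(M/r)^{1/\alpha}\le C's^2(s/r)^{1/\alpha}.
\end{equation}

\begin{lemma}\label{lemma limit}
Let $H$ be as in Assumption \ref{ass grid} and let $\sigma_n>0$ tend to $0$. Let
$X_n$ be a finite arithmetic progression of step $\lambda\sigma_n^\alpha$ whose
endpoints tend to $-\infty$ and $+\infty$. Let $\varphi_n$ be convex on $\R$,
with $\varphi_n(x)\to x^2$ for all $x$. Denote by $Y_n$ the value at $0$ of the
greatest convex minorant of the points $(x,\varphi_n(x)+\xi_x/\sigma_n)$,
$x\in X_n$, where the $\xi_x$ are i.i.d.\ with law $H$. Then $Y_n\to Y$ in
distribution. If $R_n\to\infty$, then with probability tending to one the
minorant has a supporting line at $0$ lying below $\varphi_n$ outside
$(-R_n,R_n)$.
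\end{lemma}

\begin{proof}
Let $\Xi$ be a Poisson process on $\R\times\R_+$ with intensity
$\alpha y^{\alpha-1}dx\,dy$. Given two of its points with $x_1<0<x_2$, let $L$
be the affine function with $L(x_i)=x_i^2+y_i$. Call the pair \emph{active} if
the cap $\{(x,y):y\le L(x)-x^2\}$ contains no other point of $\Xi$. There is at
most one active pair, since the lines of two such pairs would each lie below the
other near $0$, and so coincide.

Parametrize pairs by $r>0$ and $-1<u_1<v<u_2<1$ through
\[
L(x)-x^2=r^2-(x+rv)^2,\qquad x_i=r(u_i-v),\qquad y_i=r^2(1-u_i^2).
\]
The Jacobian is $4r^5(u_2-u_1)$ and the cap has mass $\omega r^{2\alpha+1}$. By
the Mecke formula \cite[Theorem 4.4]{LP}, the intensity of active pairs is the
product intensity times the probability of an empty cap, namely
\[
4\alpha^2r^{4\alpha+1}\exp(-\omega r^{2\alpha+1})\,(u_2-u_1)
(1-u_1^2)^{\alpha-1}(1-u_2^2)^{\alpha-1}.
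\]
Integrate over $u_1$ and $u_2$, using
\[
\int_v^1u(1-u^2)^{\alpha-1}du=-\int_{-1}^vu(1-u^2)^{\alpha-1}du
=\frac{(1-v^2)^\alpha}{2\alpha}
\]
and $\int_{-1}^1(1-u^2)^{\alpha-1}du=(2\alpha+1)\omega/(2\alpha)$. The result is
\[
(2\alpha+1)\,\omega\,r^{4\alpha+1}\exp(-\omega r^{2\alpha+1})\,(1-v^2)^\alpha.
\]
This is a probability density in $(r,v)$, under which
$(1-v^2,\omega r^{2\alpha+1})$ has the law of $(U,V)$. So there is almost surely
exactly one active pair, and $L(0)=r^2(1-v^2)$ has the law of $Y$.

The processes $\Xi_n=\{(x,\xi_x/\sigma_n):x\in X_n\}$ converge in law to $\Xi$
for the vague topology. This is the Poisson limit theorem for independent rare
points, applicable because
$H(\sigma_ny)/(\lambda\sigma_n^\alpha)\to y^\alpha$; see
\cite[Chapter 3]{Res}. By Skorokhod's representation we may assume almost sure
convergence. Let $L$ be the active line of $\Xi$. Choose $R$ such that
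$L(\pm R)<R^2$, $\sup_x(L(x)-x^2)<R$, and $\Xi$ has no point with $\abs x=R$ or
$y=R$. The finitely many points of $\Xi_n$ in $[-R,R]\times[0,R]$ converge to
those of $\Xi$, and $\varphi_n(x)\to x^2$ uniformly on $[-R,R]$.

Let $L_n$ be the line through the two points $(x,\varphi_n(x)+\xi_x/\sigma_n)$
that correspond to the active pair. Then $L_n\to L$, and for large $n$ the line
$L_n$ lies below all other such points with $\abs x\le R$. Also
$L_n(0)>\varphi_n(0)$ and $L_n(\pm R)<\varphi_n(\pm R)$, so by convexity
$L_n<\varphi_n$ outside $(-R,R)$. Hence $L_n$ supports the minorant at $0$ and
$Y_n=L_n(0)\to L(0)$.
\end{proof}

We shall apply the lemma to a function of curvature $\kappa>0$ with the
horizontal and vertical units
\begin{equation}\label{units}
\tau=s(\kappa/2)^{-\alpha\gamma},\qquad
\sigma=\kappa\tau^2/2=(\kappa/2)^\gamma s^2,
\qquad\text{for which}\quad M/\tau=\lambda\sigma^\alpha.
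\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{th mse}}]
For the first claim put $t_n=t$. For the second let $t_n\to t$ in $I$. It
suffices to prove convergence, in law and of two moments, at $t_n$. In both
cases $\nu([t_n-ls,t_n+ls])=2lsp(t)+o(s)$ for each $l>0$. By \eqref{chord} and
\eqref{zeta} with $r=s$, the variables $e(t_n)$ and $e(t_n\pm s)$ are $O(s^2)$
in $L^4$. In particular $s^{-4}e(t_n)^2$ is uniformly integrable. The map
$r\mapsto\Delta_rq^0(t_n)$ is convex, increasing and zero at $0$, so that, for
$h\le s$,
\[
0\le q^\delta(t_n)-q^0(t_n)\le\frac h{2s}\Delta_sq^0(t_n)
\le\frac h{2s}\big(\Delta_sF(t_n)+e(t_n+s)+e(t_n-s)\big).
\]
This is $o(s^2)$ in $L^2$, because $h/s\to0$. It remains to find the limit law
of $s^{-2}e(t_n)$.

If $p(t)=0$, take $r=ls$ in \eqref{chord} to get
$\limsup s^{-2}\norm{e(t_n)}_2\le Cl^{-1/\alpha}$, and let $l\to\infty$.

If $p(t)>0$, use \eqref{units} with $\kappa=p(t)$. Extend $F$ to the negative
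axis with slope $-1$ and apply Lemma \ref{lemma limit} to
\[
\varphi_n(x)=\frac{F(t_n+\tau x)-F(t_n)-\tau xF'(t_n)}\sigma,\qquad
X_n=\frac{(K\setminus\{0\})-t_n}\tau,
\]
with $R_n=(t_n\wedge(1-t_n))/\tau$. By \eqref{q0}, $e(t_n)\le\sigma Y_n$. With
probability tending to one the supporting line, written in the original
coordinates, lies below $q$ at the positive strikes, below $F(0)=q(0)$ at $0$,
and below $F$ on $[1,\infty)$. The last property forces it to be decreasing, so
it lies below $q^0$. On this event $e(t_n)=\sigma Y_n$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lemma mixture}}]
Write $G,Z$ for $G_A,Z_A$. They are defined for every vector $q\ge F$ with
$q(0)=F(0)$, and $0\in Z$. We allow the value $+\infty$, meaning that the option
is not quoted. We claim that
\begin{equation}\label{stable}
\begin{gathered}
\text{if }q'=q\text{ on }Z\text{ and }q'>G\text{ on }K\setminus Z,\\
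\text{then }(q')^0=q^0\text{ on }A\text{ and }q'\text{ yields the same pair }(G,Z).
\end{gathered}
\end{equation}
Let $t\in A$ be a point near which $q^0$ equals an affine function $L$, and let
$a$ be a minimizer in \eqref{q0}. As $L$ is decreasing and $L\le G\le q$ on $K$,
\[
L(t)=\sum_ka_kq(k)\ge\sum_ka_kG(k)\ge\sum_ka_kL(k)\ge L(t).
\]
So $a$ is carried by $Z$, and $(q')^0(t)\le L(t)$. The reverse inequality holds
because $L\le G\le q'$ on $K$. Such points $t$ are dense in $A$, and $G$ depends
on the quotes only through $q^0$ restricted to $A$. This proves \eqref{stable}.

For $0\in z\subset K$, let $G^z$ be the function obtained when the quotes outside
$z$ are set to $+\infty$. It depends only on $(q(k))_{k\in z}$. Applying
\eqref{stable} from $q$ to the modified vector and conversely gives
\[
\{Z=z\}=\{q=G^z\text{ on }z\}\cap\bigcap_{k\in K\setminus z}\{q(k)>G^z(k)\},
\]
and $G=G^z$ on this event. In particular $(G,Z)$ carries the same information as
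$Z$ together with the quotes on $Z$. By independence and Fubini's theorem, given
$(G,Z)$ the quotes outside $Z$ are independent, each with its original law
conditioned to exceed $G(k)$. The new errors $q(k)-G(k)$ vanish on $Z$. Outside
$Z$, with $u=G(k)-F(k)\ge0$, they exceed $v\ge0$ with probability
\[
\bar H(u+v)/\bar H(u)\le\bar H(v).
\]
The quantile coupling then gives \eqref{class}. The last assertion of the lemma
follows from \eqref{stable}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th finite}}]
Apply Lemma \ref{lemma mixture} to $m$ with $A=(0,\infty)$, so that $G_A=q^0$,
and let $\Pi$ be the law of the conditional model. Then $d(T,q^0)$ has the same
law under $m$ as $d(T,F_{m'})$ has when $m'$ is drawn from $\Pi$ and the quotes
from $m'$. Now
\begin{equation}\label{triangle}
d(q^0,F_m)\le d(T,F_m)+d(T,q^0),
\end{equation}
and Minkowski's inequality gives (\textit i). If $d$ is monotone, the loss of
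$q^0$ in any model of $\Mc$ is stochastically dominated by its loss in the basic
model with the same CALL function. Thus (\textit{ii}) follows from (\textit i).
Likewise $Q$ is a supremum over basic models, and for these \eqref{triangle}
yields
\[
P_m\big(d(q^0,F_m)>2x\big)\le2\sup_{m'\in\Mc}P_{m'}\big(d(T,F_{m'})>x\big).
\]
This is the lower bound in (\textit{iii}). For the upper bound take $T=q^0-x$
and recall that $q^0\ge F_m$.
\end{proof}

\section*{Results from section \ref{sec correct}}

Let $\Lambda(u)=b^{-1}(1-\abs u/b)^+$. For $F\in\Fc$ and $t>b$ put
\[
p_b(t)=b^{-2}\Delta_bF(t)=(\Lambda*F)''(t)=\int\Lambda(t-x)\,\nu(dx).
\]
Since $\nu$ has mass at most $1$, we have $0\le p_b\le1/b$ and $\int p_b\le1$,
and $p_b$ is Lipschitz with constant $b^{-2}$. The next lemma bounds the bias
with the sharp constant, uniformly in $F$.

\begin{lemma}\label{lemma bias}
Let Assumption \ref{ass grid} hold with $\alpha\ge1$, let $b=s^{1/3}$, and let
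$w\ge0$ be continuous with compact support in $(0,1)$. Then, uniformly over
$\Mc$,
\[
\Big\Vert\Big(s^{-2}\int we-B_w(p_b)\Big)^+\Big\Vert_2\to0.
\]
\end{lemma}

\begin{proof}
Let $I\subset(0,1)$ be a compact interval containing $\supp w$ in its interior.
All estimates below hold for large $n$, uniformly in the model. Put
$\rho=s\log n$ and
\[
\psi(G,y)=1\wedge\min_a\sum_{\abs i\le\rho/M}a_i\big(G(iM)-G(0)+y_i\big),
\]
where $a$ ranges over the probability vectors with $\sum_iia_i=0$. This function
is concave in $G$, increasing in the differences $G(iM)-G(0)$, and unchanged if
an affine function is added to $G$. The same holds for $\Psi(G)=E\psi(G,\xi)$,
where $\xi$ has i.i.d.\ coordinates with law $H$.

Let $[t]$ be the largest strike not exceeding $t$, and
\[
W(t)=\psi\big(F(t+\cdot),(\xi_{[t]+iM})_i\big)\ge0.
\]
From $q^0(t)\le q^0([t])$, \eqref{q0} and $F([t]+iM)\le F(t+iM)+M$ we get
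$e(t)\le W(t)+M$. As $M=o(s^2)$, it is enough to bound the mean and the variance
of $\int wW$.

\emph{The mean.} Fix $\eta\in(0,1)$. We have $EW(t)=\Psi(F(t+\cdot))$. Since
$\rho/b^2\to0$, the second derivative of $\Lambda*F$ on $[t-\rho,t+\rho]$ is at
most $\kappa=p_b(t)+\eta$. By Jensen's inequality and the properties of $\Psi$,
for $t\in I$,
\begin{equation}\label{jensen}
(\Lambda*EW)(t)\le\Psi\big((\Lambda*F)(t+\cdot)\big)
\le\Psi(u\mapsto\kappa u^2/2).
\end{equation}
Take any sequence $\kappa=\kappa_n\in[\eta,\eta+1/b]$, with the units
\eqref{units}. Then $\sigma\to0$ and $\rho/\tau\to\infty$. By Lemma
\ref{lemma limit} with $\varphi_n(x)=x^2$, the variables
$\psi(\kappa u^2/2,\xi)/\sigma$ converge in law to $Y$. They are bounded in
$L^4$: using the smallest errors in $[-\tau,0]$ and $[0,\tau]$ and arguing as
for \eqref{zeta},
\[
\norm{\psi(\kappa u^2/2,\xi)}_4\le\sigma+C(M/\tau)^{1/\alpha}\le C'\sigma.
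\]
So their means tend to $c_1$. As the sequence was arbitrary, the right side of
\eqref{jensen} is $(1+o(1))c_1(\kappa/2)^\gamma s^2$, uniformly in
$\kappa\in[\eta,\eta+1/b]$.

For large $n$ we have $w\le\Lambda*(w+\eta\set I)$, by uniform continuity of
$w$. Since $\Lambda$ is symmetric,
\begin{align*}
s^{-2}E\int wW
&\le s^{-2}\int_I(w+\eta)(\Lambda*EW)\\
&\le(1+o(1))\,c_1\int_I(w+\eta)\Big(\frac{p_b+\eta}2\Big)^\gamma
\le B_w(p_b)+C\eta^\gamma+o(1).
\end{align*}
Here we used $(x+y)^\gamma\le x^\gamma+y^\gamma$ and $\int_Ip_b^\gamma\le1$, and
$C$ does not depend on $\eta$. Hence $s^{-2}E\int wW\le B_w(p_b)+o(1)$.

\emph{The variance.} Let $r=s/\log n$. The argument for \eqref{chord} and
\eqref{zeta} applies to $W$ and gives
\[
EW(t)^2\le2r^2\nu([t-r,t+r])^2+Cs^4(\log n)^{2/\alpha}.
\]
Moreover $\int\nu([t-r,t+r])^2dt\le2r$. The variables $W(t)$ and $W(t')$ are
independent when $\abs{t-t'}>3\rho$. Therefore
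\[
\operatorname{Var}\int wW\le C\rho\int_IEW(t)^2dt
\le C\big(s^4(\log n)^{-2}+s^5(\log n)^{1+2/\alpha}\big)=o(s^4).\qedhere
\]
\end{proof}

The next lemma is a version of the upper semicontinuity of affine surface area.
Its proof, by an infimum of continuous functionals, follows the idea of Lutwak
\cite{Lut}.

\begin{lemma}\label{lemma usc}
Let $F_j,F\in\Fc$, $F_j\to F$ uniformly on $[0,1]$, $b_j\to0$ and
$p_j=b_j^{-2}\Delta_{b_j}F_j$. Then $\limsup_jB_w(p_j)\le B_w(p)$ for each
continuous $w$ with compact support in $(0,1)$.
\end{lemma}

\begin{proof}
For smooth $\chi$ with compact support in $(0,1)$,
$\int\chi p_j=\int F_jb_j^{-2}\Delta_{b_j}\chi\to\int\chi\,d\nu$. As $p_j\ge0$
and $\int p_j\le1$, this extends to continuous $\chi$ with compact support. Put
$\beta=\gamma/(1-\gamma)$. Young's inequality gives
$x^\gamma\le\gamma vx+(1-\gamma)v^{-\beta}$ for $x\ge0$ and $v>0$. Hence, for
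every continuous function $v>0$ on $[0,1]$,
\[
\limsup_j\int\abs wp_j^\gamma
\le\gamma\int\abs wv\,d\nu+(1-\gamma)\int\abs wv^{-\beta}dt.
\]
By bounded approximation almost everywhere for $\nu+dt$, the inequality holds
for every Borel $v$ with values in $[1/l,l]$, $l>1$. Take $v=1/l$ on a Lebesgue
null set carrying the singular part of $\nu$, and
$v=(p^{\gamma-1}\wedge l)\vee l^{-1}$ elsewhere. Then $vp\le p^\gamma+p/l$ and
$v^{-\beta}\le p^\gamma+l^{-\beta}$ almost everywhere. The right side is at most
$\int\abs wp^\gamma+(l^{-1}+l^{-\beta})\sup\abs w$. Let $l\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th minimax}}]
\emph{Upper bounds.} By Lemma \ref{lemma bias}, $E\int_Ie=O(s^2)$ uniformly over
$\Mc$, for every compact interval $I\subset(0,1)$. Since
$\hat p-p_b=b^{-2}\Delta_be$, we get $E\int_I\abs{\hat p-p_b}=O(s^2/b^2)=o(1)$.
If $I\supset\supp w$, then
\[
\abs{B_{w^\pm}(\hat p)-B_{w^\pm}(p_b)}
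\le C\Big(\int_I\abs{\hat p-p_b}\Big)^\gamma,
\]
which tends to $0$ in $L^2$, uniformly, because $2\gamma\le1$. Now
\[
s^{-2}\big(V_w(\hat q)-V_w(F)\big)=D_+-D_-,\qquad
D_\pm=s^{-2}\int w^\pm e-\tfrac12B_{w^\pm}(\hat p).
\]
By Lemma \ref{lemma bias}, $s^{-2}\int w^\pm e$ lies between $0$ and
$B_{w^\pm}(p_b)$, up to a term vanishing in $L^2$. So
$\norm{D_\pm}_2\le\frac12B_{w^\pm}(p_b)+o(1)$ and, uniformly over $\Mc$,
\begin{equation}\label{upper}
s^{-2}\norm{V_w(\hat q)-V_w(F)}_2\le\tfrac12B_w(p_b)+o(1).
\end{equation}
Lemma \ref{lemma usc}, applied along sequences $\eta_j\to0$ and $n_j\to\infty$,
turns \eqref{upper} into the upper bound in \eqref{local}. H\"older's inequality
and $\int p_b\le1$ give
\begin{equation}\label{holder}
B_w(p_b)\le2^{-\gamma}c_1\norm w_{L^{1/(1-\gamma)}}.
\end{equation}
As $1/(1-\gamma)=1+1/(2\alpha)$, this is the upper bound in \eqref{global}.

\emph{Lower bounds.} Fix $F$, $\eta>0$ and $\lambda_*>\lambda$. Let $H_*$ have
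survival function $\exp(-\lambda_*u^\alpha)\set{\{u<u_0\}}$, with $u_0$ so small
that $H_*\ge H$. It satisfies \eqref{nbu} because $\alpha\ge1$, and the class of
models associated with $H_*$ is contained in $\Mc$. We work in the basic model
with CALL function $F$ and law $H_*$, and put $s_*=(\lambda_*n)^{-\gamma}$.

Let $G_+$ and $G_-$ be the functions $G_A$ for $A=\{w>0\}$ and $A=\{w<0\}$. Let
$\Omega_\pm=\{\sup_{[0,1]}(G_\pm-F)\le\eta\}$ and
$\Omega_0=\Omega_+\cap\Omega_-$. By \eqref{chord} and \eqref{zeta}, $e(t)\to0$
in probability for each $t\in(0,1)$. Since $e$ is $1$-Lipschitz,
$\sup_{[0,1]}e\to0$ in probability, and $P(\Omega_0)\to1$. On $\Omega_\pm$ the
conditional model of Lemma \ref{lemma mixture} belongs to $\Mc(F,\eta)$ and has
independent errors. So for every estimator $T$,
\[
E\big(\abs{T-V_w(G_\pm)}\set{\Omega_\pm}\big)
\le s^2\Rc\big(T;\Mc(F,\eta)\big)^{1/2}.
\]
Adding the two inequalities,
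\begin{equation}\label{two}
E\Big(\set{\Omega_0}\int w(G_+-G_-)\Big)
\le2s^2\inf_T\Rc\big(T;\Mc(F,\eta)\big)^{1/2}.
\end{equation}
By \eqref{GA}, the integrand $w(G_+-G_-)$ is non negative.

Let $t$ be a point with $w(t)>0$ at which $F$ is twice differentiable and
$p(t)>0$. Then $G_+(t)=q^0(t)$, and we claim that $P(G_-(t)>F(t))\to0$. Choose
$r>0$ with $w>0$ on $[t-2r,t+2r]$. If $G_-(t)>F(t)$, there are an affine
$L\le q^0$ and a point $u$ with $\abs{u-t}>2r$ such that $L(t)>F(t)$ and
$L(u)=q^0(u)\ge F(u)$. By convexity $L\ge F$ between $t$ and $u$. If $u>t$, this
gives
\[
e(t+r)\ge L(t+r)-F(t+r)\ge\tfrac12\Delta_rF(t+r),
\]
and if $u<t$ the same holds at $t-r$. Both numbers $\Delta_rF(t\pm r)$ are
positive, since $p(t)>0$. As $e(t\pm r)\to0$ in probability, the claim follows.

The case $w(t)<0$ is symmetric. Thus, for almost every $t$ with $w(t)\ne0$ and
$p(t)>0$, we have $\set{\Omega_0}w(t)(G_+(t)-G_-(t))=\abs{w(t)}e(t)$ with
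probability tending to one. Theorem \ref{th mse} and Fatou's lemma give
\[
\liminf_ns_*^{-2}E\Big(\set{\Omega_0}\int w(G_+-G_-)\Big)\ge B_w(p).
\]
Insert this in \eqref{two} and let $\lambda_*\downarrow\lambda$. We obtain, for
every $\eta>0$,
\[
\liminf_n\inf_T\Rc\big(T;\Mc(F,\eta)\big)\ge\tfrac14B_w(p)^2,
\]
which completes \eqref{local}. For \eqref{global} we may assume $w\ne0$. Let $p$
be the probability density proportional to $\abs w^{1/(1-\gamma)}$ and
$F(t)=\int(x-t)^+p(x)dx$. Then $F\in\Fc$ and $B_w(p)$ equals the right side of
\eqref{holder}. Only models with independent errors have been used.

\emph{The uncorrected estimator.} Let $w\ge0$. Lemma \ref{lemma bias} gives
\eqref{upper} for $q^0$, without the factor $\frac12$, and Lemma \ref{lemma usc}
and \eqref{holder} apply as before. In the basic model with law $H$, Theorem
\ref{th mse} and Fatou's lemma give $\liminf s^{-2}E\int we\ge B_w(p)$ for every
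$F\in\Fc$. These bounds match.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th centred}}]
Put now $\xi_k=\varepsilon_k+a\ge0$ and $e=q^0-F+a$. Since $F-a$ is a convex,
decreasing minorant of $q$, we have $e\ge0$, and \eqref{chord} holds with the
same proof. Denoting averages over $K$ by a bar,
\begin{equation}\label{decomp}
\tilde q(t)-F(t)=\bar\varepsilon+\big(q^\delta(t)-F(t)+a\big)-\bar e,
\qquad E\bar\varepsilon^2=\frac{\varsigma^2}{n+1}.
\end{equation}
Let $\mu_j$ be the $L^2$ norm of the minimum of $j+1$ independent copies of
$\xi_k$. By dominated convergence $\mu_j\downarrow0$. Let $r\to0$ be such that
$N=\lfloor r/M\rfloor\to\infty$. By \eqref{qdelta} and \eqref{chord}, for
$t\in I$ and large $n$,
\begin{equation}\label{first}
\norm{q^\delta(t)-F(t)+a}_2\le h+r\nu([t-2r,t+2r])+2\mu_{N-1}.
\end{equation}
Apply \eqref{chord} at the strike $i/n$ with radius $M\min(i,n-i,N)$ and average
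over $i$. Each point lies within distance $r$ of at most $2r/M+1$ strikes, so
\begin{equation}\label{second}
\norm{\bar e}_2\le3r^2+2\mu_N+4M\sum_{j<N}\mu_j.
\end{equation}
Both bounds tend to $0$, which proves the first claim.

Under the additional assumptions we may increase $\alpha$ so that
$1<\alpha<3/2$. For a small $u_0>0$,
\[
\mu_j^2\le\int_0^{u_0}2u\exp\big(-c(j+1)u^\alpha\big)du
+P(\xi_k>u_0)^jE\xi_k^2\le C(j+1)^{-2/\alpha}.
\]
Also $\nu([t-2r,t+2r])\le Cr$ on $I$. With $r=n^{-1/(2\alpha+1)}$, the right
sides of \eqref{first} and \eqref{second} are $O(r^2)=o(n^{-1/2})$. The second
claim follows from \eqref{decomp}.
\end{proof}

\end{document}
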